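# A sorting proof of the minimum cost flow reduction for sparse hash codes

Claude

*Autonomous unpublished manuscript*

## Abstract

Jeong & Song (2018) showed that optimal $k$-sparse binary hash codes for the classes of a mini-batch can be read off a minimum cost flow. Their proof constructs a flow from each code, determines which edges an optimal flow uses, and evaluates the two flows in separate lemmas. We prove the same theorem, on the same network, from one termwise inequality. Flow conservation says that each bucket vertex permutes the bits it receives, and the pairwise penalty is invariant under such permutations. The theorem then follows because a sum of $r$ bits is at most $r$.

## 1. Introduction

A hash table speeds up similarity search when similar items share buckets and dissimilar items do not. Jeong & Song (2018) learn such a table by assigning each class $k$ of $d$ buckets, rewarding large embedding coordinates and penalizing pairs of classes that share a bucket. Their main result (Theorem 1) is that this binary quadratic program is solved exactly by a minimum cost flow.

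The network prices collisions with parallel edges of increasing cost. The usual justification of such a network has two steps. The *structural step* shows that an optimal flow can be taken to fill the parallel edges cheapest first. The *evaluation step* shows that a flow of this form has the intended cost.

We give a proof with no structural step. Each bucket vertex has as many incoming as outgoing edges, all of capacity one, so its output is a permutation of its input. The quadratic penalty can therefore be written in the output variables, where the linear cost bounds it term by term for every integral flow. Sorting the output makes the bound tight. The argument cites no outside result and never computes the number of classes in a bucket.

## 2. Related works

Representing a convex cost by parallel edges is classical (Ahuja et al., 1993, Chapter 14). Harvey et al. (2006) use edges of increasing cost for load balancing, and Cooper & Živný (2012) use minimum cost flow for convex costs on laminar families.

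Jeong & Song (2018) define a flow for each code and verify conservation layer by layer. They carry out the structural step, sum an arithmetic progression up to each bucket's load, and expand the square of the load to recover the pairwise term. Jeong et al. (2019) follow the same plan for hierarchical codes. Hanaka et al. (2022, Lemma 1) treat sums of pairwise Hamming distances, again by passing to consecutive copies and summing a progression.

The closest and shortest earlier argument we know is that of van Hoeve (2004, Theorem 3) for the soft alldifferent constraint, which corresponds to $k=1$, equal penalties and no unary costs. He observes that shortest augmenting paths take the cheapest parallel edge first, so that edge $r$ pays for collisions with the $r$ edges used before it. This reading of the edge costs is his, and it underlies our inequality. His argument needs no progression, but it still rests on the structural step.

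In this paper, the permutation description of flows removes that remaining step. It also supplies a flow for every code without a separate construction. The network and the theorem are those of Jeong & Song, and only the proof is our contribution.

## 3. Problem formulation

Let $n\ge 1$ be the number of classes ($n_c$ in Jeong & Song), and let $1\le k\le d$ be integers. Throughout, $p,p',r,r'$ range over $\{0,\dots,n-1\}$ and $q$ ranges over $\{1,\dots,d\}$. Given arbitrary vectors $\mathbf c_p\in\mathbb R^d$ and a matrix $P=\operatorname{diag}(\lambda_1,\dots,\lambda_d)$ with all $\lambda_q\ge0$, the problem is

$$
\begin{aligned}
&\underset{\mathbf z_0,\dots,\mathbf z_{n-1}}{\text{minimize}}\quad
g(Z)=\underbrace{-\sum_p \mathbf c_p^\top\mathbf z_p}_{\text{unary term}}
+\underbrace{\sum_{p\ne p'}\mathbf z_p^\top P\,\mathbf z_{p'}}_{\text{pairwise term}}\\
&\text{subject to}\quad \mathbf z_p\in\{0,1\}^d,\quad \|\mathbf z_p\|_1=k\quad\text{for all }p.
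\end{aligned}
\tag{1}
$$

Here $Z$ is the $n\times d$ matrix with rows $\mathbf z_p$, and the second sum is over ordered pairs. We call $Z$ *feasible* if it satisfies the constraints. We write $Z^{\downarrow}$ for the matrix obtained by sorting each column of $Z$ so that its ones come first.

## 4. Methods

Section 4.1 describes the network and Section 4.2 proves the theorem. Section 4.3 applies the same inequality to hierarchical codes.

### 4.1. The flow network

The network $G'$ has a source $s$, a sink $t$, a vertex $a_p$ for each class and a vertex $b_q$ for each bucket. Its edges are as follows.

| Edge | Capacity | Cost per unit | Notation for its flow |
|---|---|---|---|
| $(s,a_p)$ | $k$ | $0$ | |
| $(a_p,b_q)$ | $1$ | $-\mathbf c_p[q]$ | $\mathbf z_p[q]$ |
| $(b_q,t)_r$, for $r=0,\dots,n-1$ | $1$ | $2\lambda_q r$ | $\mathbf w_r[q]$ |

A *flow* sends $nk$ units from $s$ to $t$, with nonnegative edge values that respect the capacities and are conserved at every other vertex. Let $W$ be the $n\times d$ matrix with rows $\mathbf w_r$. The cost of a flow is

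$$
\operatorname{cost}(Z,W)=-\sum_p\mathbf c_p^\top\mathbf z_p+\sum_{q,r}2\lambda_q\, r\,\mathbf w_r[q].
$$

Jeong & Song read flow values as code bits, so their flows are implicitly integral. We make this explicit, and Lemma 1 below shows that it loses nothing.

### 4.2. Equivalence of codes and flows by sorting

**Theorem 1** (Jeong & Song, 2018). *For every minimum cost integral flow on $G'$, the matrix $Z$ of flows on the edges $(a_p,b_q)$ is an optimal solution of problem (1). The two optimal values agree, and every optimal solution of (1) arises in this way.*

*Proof.* An integral flow saturates the source edges, whose total capacity is $nk$, and puts a bit on every other edge. Conservation at $a_p$ says that $\|\mathbf z_p\|_1=k$. Conservation at $b_q$ says that its $n$ outgoing bits are a permutation of its $n$ incoming bits. So the integral flows are exactly the pairs $(Z,W)$ in which $Z$ is feasible and $W$ is obtained by permuting the entries within each column of $Z$.

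Since $P$ is diagonal, these permutations preserve the pairwise term. Hence

$$
\sum_{p\ne p'}\mathbf z_p^\top P\,\mathbf z_{p'}
=\sum_{r\ne r'}\mathbf w_r^\top P\,\mathbf w_{r'}
=\sum_{q,r}2\lambda_q\Big(\underbrace{\sum_{r'<r}\mathbf w_{r'}[q]}_{\text{a sum of } r\text{ bits}}\Big)\mathbf w_r[q]
\;\le\;\sum_{q,r}2\lambda_q\, r\,\mathbf w_r[q].
\tag{2}
$$

Equality holds for $W=Z^\downarrow$, where each one in a column is preceded only by ones. Adding the unary term gives $g(Z)\le\operatorname{cost}(Z,W)$ and $g(Z)=\operatorname{cost}(Z,Z^\downarrow)$. Thus, for a minimum cost integral flow $(Z^*,W^*)$ and any feasible $Z$,

$$
g(Z^*)\le\operatorname{cost}(Z^*,W^*)\le\operatorname{cost}(Z,Z^\downarrow)=g(Z).
\tag{3}
$$

So $Z^*$ is optimal. If $Z$ is also optimal, then equality holds throughout (3), which gives the other two claims. $\square$

The proof never asserts that $W^*$ is sorted. Indeed, its column $q$ need not be sorted when $\lambda_q=0$.

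Integrality is needed to read off a code. For $n=k=1$, $d=2$ and $\mathbf c_0=0$, the flow that sends half a unit through each bucket has minimum cost. For completeness, we include the classical rounding argument, which turns any real-valued minimum cost flow into one covered by Theorem 1.

**Lemma 1.** *Every flow on $G'$ can be converted into an integral flow of no greater cost.*

*Proof.* Call an edge fractional if its flow is not an integer. The net outflow at each vertex is an integer, so no vertex meets exactly one fractional edge. If fractional edges exist, they therefore contain an undirected cycle, possibly a pair of parallel edges.

Push flow around this cycle, adding on forward edges and subtracting on backward edges. All net outflows are preserved. The two directions change the cost at opposite rates, so choose one that does not increase it. Stop as soon as some edge of the cycle reaches an integer. The edge bounds still hold because they are integers, and there are now fewer fractional edges. Repeat until none remain. $\square$

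**Time complexity.** The network has $n+d+2$ vertices and $n+2nd$ edges. In a network with rational capacities and costs, a minimum cost flow of prescribed value can be computed in polynomial time (Tardos, 1985). If the solver returns a fractional flow, Lemma 1 requires at most $n+2nd$ cycle searches. It only adds and subtracts, so the common denominator of the flow values does not grow. Problem (1) with rational data is therefore solved exactly in polynomial time.

### 4.3. Hierarchical hash codes

Jeong et al. (2019) fix disjoint groups $S_1,\dots,S_l$ of sibling classes and add to $g$ the term

$$
\alpha\sum_{j=1}^{l}\ \sum_{\substack{p,p'\in S_j\\ p\ne p'}}\mathbf z_p^\top\mathbf z_{p'},\qquad \alpha\ge0.
$$

Their network redirects each edge $(a_p,b_q)$ with $p\in S_j$ to a new vertex $b_{j,q}$. This vertex is joined to $b_q$ by $|S_j|$ unit-capacity edges with costs $2\alpha i$, for $0\le i<|S_j|$.

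**Theorem 2** (Jeong et al., 2019). *For every minimum cost integral flow on this network, the matrix $Z$ of flows leaving the vertices $a_p$ minimizes the augmented objective over all feasible matrices.*

*Proof.* Each $b_{j,q}$ also permutes its bits. An integral flow thus consists of a feasible $Z$, a within-column permutation of each block of rows $S_j$, and a within-column permutation of all of $Z$. Apply (2) to $Z$, and to each block with $\alpha I$ in place of $P$. Summing and adding the unary term shows that the augmented objective is at most the flow cost, with equality when all the permutations sort. Conclude as in (3). $\square$

## 5. Conclusion

We have proved the equivalence between optimal sparse hash codes and minimum cost flow for all sparsity levels, all unary costs and all nonnegative diagonal penalties. Viewing bucket vertices as permutations describes every integral flow at once. The single inequality (2) then replaces both cost lemmas and the analysis of which edges an optimal flow uses.
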